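\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\proof{\par\smallskip\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .4cm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\dg{{\rm diag}}
\def\tr{{\rm tr}\,}
\def\vP{v({\rm P})}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}

\begin{document}

\begin{center}
{\LARGE Branch-and-Bound Complexity of Tight Reformulations for
Semi-Continuous\\[4pt] Quadratic Programming}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The lift-and-convexification reformulation of a semi-continuous quadratic program has the root bound of the best perspective reformulation, but weaker bounds at the other nodes. We determine the effect on the search tree for dense, weakly coupled problems. We first prove a deterministic theorem that turns a tight root bound into a small tree under every branching rule. It gives a smoothed bound for any Hessian with small off-diagonal part, with an exponent that is quadratic in the norm of that part. We then prove matching upper and lower bounds for Gaussian subset selection with $n$ variables and $m$ observations, $Cn\le m\le n^2$. Lift-and-convexification with the root-optimal diagonal needs $(m/n)^{\Theta(n^2/m)}$ nodes, and no fixed perspective reformulation has an exponent of smaller order. Every diagonal computed from the Hessian alone needs $\exp(\Omega(n^{3/2}/m^{1/2}))$ nodes. For $m\le n^2/\log n$, re-optimizing the diagonal at every node gives a smallest tree of $\exp(\Theta(n^2/m))$ nodes.
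\end{abstract}

\section{Introduction}

The subject of this paper is the cost of solving, by branch-and-bound, the mixed-integer quadratic program
\begin{align*}
({\rm P})~~\min&~~f(x,y)=x^TQx+c^Tx+h^Ty\\
{\rm s.t.}&~~e^Ty\le K,\\
&~~a_iy_i\le x_i\le b_iy_i,~y_i\in\{0,1\},~i=1,\ldots,n,
\end{align*}
where $Q\succeq0$, $a_i\le b_i$ and $K$ is a positive integer. Taking $K>n$ removes the cardinality constraint. Problem (P) contains subset selection in regression and, when $a_i=b_i=1$, binary quadratic programming.

Exact methods replace $f$ by an equivalent function with a tighter continuous relaxation. The perspective reformulation \cite{fg06,gl10} strengthens a diagonal part $\dg(\rho)$ of $Q$. The vector $\rho$ can be computed from $Q$ alone \cite{fg07}, or it can be the vector $\rho^*$ that maximizes the root bound, found by semidefinite programming (SDP) \cite{zsl14}. Wu, Sun, Li and Zheng \cite{wslz} showed that the same root bound is attained by a convex quadratic objective, their lift-and-convexification reformulation (LCR). Below the root, LCR is weaker than the perspective reformulation. Yet its average node counts in their tests were at most about five times larger.

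This line of work uses the root bound as a proxy for the size of the tree, which leaves three questions. Does maximizing the root bound make the tree smaller? How much of the gain does LCR lose below the root? What could be gained by solving the SDP again at every node?

We answer all three, up to constant factors in the exponent, for Gaussian subset selection, a version of one of the two test families in \cite{wslz}. Table \ref{tab} gives the answer. The upper bounds in its second and third rows hold for LCR under every branching rule. The lower bounds hold for the perspective reformulation under the best branching rule. At $m=n^2$, for example, LCR with $\rho^*$ has a tree of polynomial size, while every diagonal computed from $Q$ alone needs $\exp(\Omega(\sqrt n))$ nodes.

\begin{table}[ht]\centering
\caption{\label{tab}Tree sizes for $n$ variables and $m$ observations (Theorem \ref{main})}
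\smallskip
\begin{tabular}{ll}\hline
Formulation & Logarithm of the tree size\\ \hline
original ($\rho=0$) & $\Theta(n)$\\
best rule for $\rho$ that uses only $Q$ & $\Theta(n\sqrt{n/m})$\\
root-optimal $\rho^*$, or the best fixed $\rho$ & $\Theta((n^2/m)\log(m/n))$\\
$\rho$ re-optimized at every node & $\Theta(n^2/m)$\\ \hline
\end{tabular}
\end{table}

The mechanism is as follows. Let $Q=I+E$ with $\|E\|\approx\epsilon$. A diagonal that ignores the costs must leave a residual $1-\rho_i$ of order $\epsilon$ on most variables, and then about $\epsilon n$ indicators stay undecided. The SDP can put large residuals on the variables whose indicators are clear. The remaining variables then need a residual of only $\epsilon^2\log(1/\epsilon)$. This gain does not require a random matrix. We obtain it, up to logarithms, for every $Q$ with small off-diagonal entries when the fixed costs $h$ are randomly perturbed (Theorem \ref{smooth}).

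In \S 2 we recall the reformulations and discuss earlier work. In \S 3 we prove the deterministic link between the root bound and the tree. Perturbed fixed costs are treated in \S 4 and subset selection in \S 5. Some limitations are recorded in \S 6.

{\it Notation:} The optimal value of (P) is $\vP$, $e$ is the vector of ones, and $[n]=\{1,\ldots,n\}$. We write $z=(x,y)$, $Z_i=\{(0,0)\}\cup([a_i,b_i]\times\{1\})$, $\bar Z_i={\rm conv}\,Z_i$, $Z=\prod_iZ_i$ and $\bar Z=\prod_i\bar Z_i$. For a function $F$ we put $F^\lambda(z)=F(z)+\lambda(e^Ty-K)$. Matrix norms are spectral norms, and $\|u\|_D^2=\sum_iD_iu_i^2$. The letter $C$ denotes a positive constant that may change from line to line; constants with subscripts are fixed.

\section{Literature review and related work}

Let $Q_\rho=Q-\dg(\rho)$ and ${\cal R}=\{\rho\ge0\mid Q_\rho\succeq0\}$. For $\rho\in{\cal R}$, the perspective reformulation ${\rm PR}(\rho)$ replaces $f$ by
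\[
f_\rho(z)=x^TQ_\rho x+c^Tx+h^Ty+\sum_i\rho_ix_i^2/y_i\qquad(0/0=0).
\]
Let $v_\rho$ be the value of its continuous relaxation and $\bar z=(\bar x,\bar y)$ an optimal solution. The simplest choice is $\rho=\lambda_{\min}(Q)e$. Frangioni and Gentile \cite{fg07} maximize $e^T\rho$ over ${\cal R}$. Zheng et al.\ \cite{zsl14} compute a maximizer $\rho^*$ of $v_\rho$ over ${\cal R}$; see also \cite{dcl15}. Our results hold for every maximizer. For binary problems, the eigenvalue choice is due to Hammer and Rubin \cite{hr70} and the SDP choice to Billionnet and Elloumi \cite{be07}.

The reformulation ${\rm LCR}(\rho)$ of \cite{wslz} has the convex quadratic objective
\[
f_{\rho,t}(z)=x^TQ_\rho x+c^Tx+h^Ty+\sum_i\rho_i\big[(x_i-t_iy_i)^2+2t_ix_i-t_i^2y_i\big],
\]
where we take
\begin{equation}\label{tang}
t_i\in\arg\min\{\rho_i\xi^2+\bar c_i\xi\mid\xi\in[a_i,b_i]\},\qquad\bar c=c+2Q_\rho\bar x.
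\end{equation}
If $\rho_i\bar y_i>0$, this is the choice $t_i=\bar x_i/\bar y_i$ of \cite{wslz}. If $\bar y_i=0$, that paper sets $t_i=0$, which can lose the root bound (take $f=x^2-2x+2y$, $0\le x\le2y$ and $\rho=1$). We therefore use (\ref{tang}) throughout. We have $f_\rho-f_{\rho,t}=\sum_i\rho_i(x_i-t_iy_i)^2(1-y_i)/y_i\ge0$ on $\bar Z$, and both functions equal $f$ on $Z$.

A {\em tree} branches at each internal node on a variable $y_i$ that is not yet fixed. The {\em bound} of a node is the value of the relaxation under the fixings of that node, or $+\infty$ if they are infeasible. A tree is {\em complete} if every leaf has bound at least $\vP$. It is a {\em best-bound tree} if every internal node has bound at most $\vP$. Every run of branch-and-bound that proves optimality produces a complete tree. With best-bound node selection it produces a best-bound tree, whatever the branching rule \cite{ddm}. Since $f_{\rho,t}\le f_\rho$, upper bounds for ${\rm LCR}(\rho)$ apply to ${\rm PR}(\rho)$, and lower bounds for ${\rm PR}(\rho)$ apply to ${\rm LCR}(\rho)$. The {\em re-optimized bound} of a node is its largest perspective bound over all $\rho\ge0$ for which $Q_\rho$ is positive semidefinite on the variables not fixed to zero.

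Dey, Dubey and Molinaro \cite{ddm} proved that branch-and-bound has polynomial size on random binary linear programs with a fixed number of constraints; see also \cite{bdht}. We follow their plan of charging nodes to nearly optimal integer points. Their charging uses the reduced costs at the root. Here these may vanish, and the relaxation is itself tuned to the random data, so we use curvature instead. Among quadratic problems, Montanaro \cite{mont} obtained trees of size about $2^{0.451n}$ for the Sherrington--Kirkpatrick model. Pilanci et al.\ \cite{pwe} gave conditions for exactness at the root when the signal is sparse and its nonzero entries are large. Xu et al.\ \cite{xfgk} studied tree sizes of another reformulation for structured $Q$. Fattahi and G\'omez \cite{fg26} constructed polynomial-size convexifications that are exact with high probability for banded $Q$. Our problems have dense matrices, dense signals and a positive root gap. We know of no earlier average-case bound that separates the choices of $\rho$ or compares the trees of LCR and PR.

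Several of our tools are borrowed. Reading a dual diagonal from the optimal solution is the usual way to prove that an SDP relaxation is exact; see \cite{jmo}. Lower bounds from half-integral points go back to Jeroslow \cite{jer}. The shift argument in \S 4 is that of Kalai and Vempala \cite{kv}. The sum over local optima in Lemma \ref{transfer} follows the counting of metastable states in spin glasses \cite{bm}.

\section{From the root bound to the search tree}

From now on $E=Q-I$ and $\theta=10^{-3}$. We say that $D\in(0,1/4]^n$ {\em dominates} $E$ if
\[
|u^TEu|\le\theta\|u\|_D^2\quad\mbox{for all }u\in\Re^n.
\]
We first write the objective of LCR as its root bound plus nonnegative terms.

\begin{lem}\label{form}
Let $\rho\in{\cal R}$. There are a multiplier $\bar\lambda\ge0$, equal to zero if $K>n$, and affine functions $\ell_i\ge0$ on $\bar Z_i$ such that
\[
f_{\rho,t}^{\bar\lambda}(z)=v_\rho+(x-\bar x)^TQ_\rho(x-\bar x)+\sum_i\big[\rho_i(x_i-t_iy_i)^2+\ell_i(z_i)\big].
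\]
\end{lem}
\proof
The point $z=0$ satisfies $e^Ty<K$. Hence, for some $\bar\lambda\ge0$ with $\bar\lambda(e^T\bar y-K)=0$, the point $\bar z$ minimizes $f_\rho^{\bar\lambda}$ on $\bar Z$. Write
\[
x^TQ_\rho x+c^Tx=(x-\bar x)^TQ_\rho(x-\bar x)+\bar c^Tx-\bar x^TQ_\rho\bar x.
\]
The first term on the right is of second order at $\bar z$. So $\bar z$ also minimizes the separable convex function obtained by deleting this term from $f_\rho^{\bar\lambda}$. This gives
\[
v_\rho=-\bar x^TQ_\rho\bar x-\bar\lambda K+\sum_i\sigma_i,\qquad\sigma_i=\min\{0,\rho_it_i^2+\bar c_it_i+h_i+\bar\lambda\}.
\]
The identity thus holds with $\ell_i=(\bar c_i+2\rho_it_i)x_i+(h_i+\bar\lambda-\rho_it_i^2)y_i-\sigma_i$. Finally $\ell_i(0,0)\ge0$, and $\ell_i(\xi,1)\ge(\bar c_i+2\rho_it_i)(\xi-t_i)\ge0$ for $\xi\in[a_i,b_i]$ by (\ref{tang}).
\endproof

The next theorem shows that every node which LCR fails to prune contains a nearly optimal integer point of the Lagrangian. It assumes no relation between $\rho$ and $D$.

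\begin{thm}\label{local}
Let $\rho\in{\cal R}$, and let $D$ dominate $E$. Suppose that $z^*\in Z$ and $\Gamma\ge0$ satisfy $f^{\bar\lambda}(z^*)\le v_\rho+\Gamma$ and
\begin{equation}\label{growth}
f^{\bar\lambda}(z)\ge v_\rho-\Gamma+\|x-x^*\|_D^2\quad\mbox{for all }z\in Z.
\end{equation}
Then every node of ${\rm LCR}(\rho)$ with bound at most $v_\rho+\Gamma$ has a point $z'\in Z$ that satisfies its fixings and has $f^{\bar\lambda}(z')\le v_\rho+6\Gamma$.
\end{thm}
\proof
Put $\alpha_i=1+\theta D_i-\rho_i\ge Q_{ii}-\rho_i\ge0$. Define
\[
\Lambda_i(z_i)=\big(\sqrt{\alpha_i}\,(x_i-\bar x_i),\ \sqrt{\rho_i}\,(x_i-t_iy_i)\big),\quad
\Psi_i=\|\Lambda_i\|^2+\ell_i,\quad\Psi=\sum_i\Psi_i.
\]
Since $Q_\rho=\dg(\alpha)+E-\theta\,\dg(D)$, Lemma \ref{form} gives
\begin{equation}\label{sand}
f_{\rho,t}^{\bar\lambda}(z)-v_\rho\le\Psi(z)\le f_{\rho,t}^{\bar\lambda}(z)-v_\rho+2\theta\|x-\bar x\|_D^2.
\end{equation}
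Let $\gamma_i=\Psi_i(z_i^*)+\max_{z_i\in Z_i}[D_i(x_i-x_i^*)^2-\Psi_i(z_i)]\ge0$. By (\ref{growth}) and (\ref{sand}),
\begin{equation}\label{gam}
\sum_i\gamma_i\le\Psi(z^*)+\Gamma,\qquad D_i(x_i-x_i^*)^2\le\Psi_i(z_i)+\gamma_i\quad(z_i\in Z_i).
\end{equation}
We claim that the last inequality extends to fractional points in the form
\begin{equation}\label{claim}
D_i(x_i-x_i^*)^2\le40\Psi_i(z_i)+40\Psi_i(z_i^*)+2\gamma_i\quad(z_i\in\bar Z_i).
\end{equation}

Drop the index $i$ and put $\omega=\|\Lambda(z)\|+\|\Lambda(z^*)\|$. If $\rho<1/2$, then $\alpha\ge1/2$ and $(x-x^*)^2\le2\omega^2$, which implies (\ref{claim}). Let $\rho\ge1/2$. With $s=|y-y^*|$, write
\[
z=(1-s)z^*+s\hat z+(w,0),\qquad\hat z\in Z_i.
\]
If $y^*=0$, we take $w=0$ and $\hat z=(x/y,1)$; the case $y=0$ is trivial. If $y^*=1$, we take $\hat z=(0,0)$ and $w=(x-ty)-y(x^*-t)$. In both cases $|w|\le\sqrt2\,\omega$. In both cases $z$ is also a convex combination of $\hat z$, with weight $s$, and another point of $Z_i$. Hence $s\ell(\hat z)\le\ell(z)$. As $\Lambda$ is affine and $\alpha+\rho\le2$, we have $s\|\Lambda(\hat z)\|\le\omega+\sqrt2\,|w|\le3\omega$. Therefore $s^2\Psi(\hat z)\le9\omega^2+\ell(z)$. Applying (\ref{gam}) to $\hat z$ yields
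\[
D(x-x^*)^2\le2s^2D(\hat x-x^*)^2+2Dw^2\le19\omega^2+2\ell(z)+2\gamma,
\]
and (\ref{claim}) follows.

Summing (\ref{claim}) gives $\|x-x^*\|_D^2\le40\Psi(z)+42\Psi(z^*)+2\Gamma$ on $\bar Z$. We have $\Psi(\bar z)=0$ by (\ref{sand}), because $f_{\rho,t}^{\bar\lambda}(\bar z)\le v_\rho$. Using the summed inequality at $z$ and at $\bar z$, we obtain
\[
\|x-\bar x\|_D^2\le80\Psi(z)+168\Psi(z^*)+8\Gamma.
\]
Let $\Psi_{\max}$ be the maximum of $\Psi$ on the set $\{z\in\bar Z\mid f_{\rho,t}^{\bar\lambda}(z)\le v_\rho+\Gamma\}$, which contains $z^*$. By (\ref{sand}), $\Psi_{\max}\le\Gamma+2\theta(248\Psi_{\max}+8\Gamma)$, so $\Psi_{\max}\le3\Gamma$.

An optimal solution $z$ of the relaxation at the given node lies in this set. Put $z_i'=z_i$ if $y_i$ is fixed, and $z_i'=z_i^*$ otherwise. Then $z'\in Z$ and
$f^{\bar\lambda}(z')-v_\rho\le\Psi(z')\le\Psi(z)+\Psi(z^*)\le6\Gamma$.
\endproof

Now let $z^*$ be optimal for (P), and let $\lambda\ge0$ satisfy $\lambda(e^Ty^*-K)=0$. Put $g=-c/2-Ex^*$, and let $\pi_i$ be the projection of $g_i$ on $[a_i,b_i]$. The optimality conditions give $x_i^*=\pi_iy_i^*$. The {\em margin} of index $i$ is
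\[
r_i=(1-2y_i^*)(\pi_i^2-2g_i\pi_i+h_i+\lambda).
\]
For $z\in\bar Z$ we write $u=x-x^*$ and $\chi_i=|y_i-y_i^*|$, and we call $i$ {\em flipped} if $\chi_i=1$. With $\psi_i(z_i)=x_i^2-2g_ix_i+(h_i+\lambda)y_i$ we have
\begin{equation}\label{expand}
f^\lambda(z)-\vP=\sum_i[\psi_i(z_i)-\psi_i(z_i^*)]+u^TEu.
\end{equation}
If $x_i=\pi_iy_i$ for all $i$, then $|u_i|=|\pi_i|\chi_i$, and (\ref{expand}) gives
\begin{equation}\label{slice}
f_\rho^\lambda(z)-\vP=\sum_i\big[r_i\chi_i-(1-\rho_i)\pi_i^2\chi_i(1-\chi_i)\big]+u^TEu.
\end{equation}

\begin{lem}\label{cert}
Let $\delta>0$ and $V\subseteq[n]$. Suppose that $r_i\ge-\delta$ for all $i$, that $D$ dominates $E$, and that $8D_i\pi_i^2\le|r_i|+\delta$ for $i\in V$. Then $\tilde\rho=e-\theta D\in{\cal R}$. If $\chi_i=0$ for all $i\notin V$, then
\begin{align}
f^\lambda(z)-\vP&\ge\sum_i(|r_i|/2-3\delta)\chi_i+\|u\|_D^2&&(z\in Z),\label{c1}\\
f_{\tilde\rho}^\lambda(z)-\vP&\ge\sum_i(|r_i|/2-3\delta)\chi_i&&(z\in\bar Z).\label{c2}
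\end{align}
\end{lem}
\proof
We have $Q_{\tilde\rho}=E+\theta\,\dg(D)\succeq0$. Let $z_i\in Z_i$, with $\chi_i=0$ if $i\notin V$, and put $w_i=x_i-\pi_iy_i$. Then $\psi_i(z_i)-\psi_i(z_i^*)\ge r_i\chi_i+w_i^2$. Since $u_i=w_i\pm\pi_i\chi_i$, we also have $2D_iu_i^2\le w_i^2+(|r_i|+\delta)\chi_i/2$. As $r_i\ge|r_i|-2\delta$,
\begin{equation}\label{one}
\psi_i(z_i)-\psi_i(z_i^*)\ge2D_iu_i^2+(|r_i|/2-3\delta)\chi_i.
\end{equation}
Together with (\ref{expand}), this gives (\ref{c1}).

The left side of (\ref{c2}) equals $u^TQ_{\tilde\rho}u$ plus the sum of the functions
\[
\psi_i(z_i)-\psi_i(z_i^*)-\theta D_iu_i^2+\tilde\rho_i(x_i^2/y_i-x_i^2).
\]
Each is $\tilde\rho_ix_i^2/y_i$ plus an affine function. It is therefore affine on every segment from $(0,0)$ to $(\xi,1)$, and so is $\chi_i$. Thus (\ref{c2}) follows from (\ref{one}), applied at the two endpoints if $i\in V$ and at $z_i$ itself otherwise.
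\endproof

We call $(z^*,\lambda)$ {\em $(\nu,\delta)$-stable}, with constant $C_0\ge1$, if the following hold.
\begin{description}
\item[(S1)] All $r_i\ge-\delta$, and $|\{i:|r_i|\le s\}|\le\nu s$ for all $s\ge\delta$.
\item[(S2)] Some $D$ with $8D_i\pi_i^2\le|r_i|+\delta$ for all $i$ dominates $E$.
\item[(S3)] Either $K>n$, or $e^Ty^*=K$ and both sets $J_j=\{i:y_i^*=j,\ |r_i|\le\delta\}$, $j=0,1$, have at least $\nu\delta/C_0$ elements.
\end{description}

\begin{thm}\label{det}
Let $(z^*,\lambda)$ be $(\nu,\delta)$-stable. Then
\begin{description}
\item[(a)] $\vP-v_{\rho^*}\le\vP-v_{\tilde\rho}\le18\nu\delta^2$, where $\tilde\rho=e-\theta D$;
\item[(b)] if $\rho\in{\cal R}$ and $\vP-v_\rho\le18\nu\delta^2$, every best-bound tree for ${\rm LCR}(\rho)$ has at most $3n\exp(C\nu\delta)$ nodes, where $C$ depends only on $C_0$.
\end{description}
\end{thm}
\proof
(a) At most $6\nu\delta$ terms in (\ref{c2}) are negative, and each is at least $-3\delta$. Moreover $f_{\tilde\rho}\ge f_{\tilde\rho}^\lambda$ at feasible points.

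(b) We first show that $|\bar\lambda-\lambda|\le20C_0\delta$. If $K>n$, both multipliers vanish. Otherwise let $J=J_1$ if $\bar\lambda>\lambda$, and $J=J_0$ if not. Flip the indices of $J$ and set $x_i=\pi_iy_i$. By Lemma \ref{form}, (\ref{slice}) and (S2),
\[
v_\rho\le f^{\bar\lambda}(z)\le\vP+|J|(2\delta-|\bar\lambda-\lambda|).
\]
The estimate now follows from (S3).

Put $C_1=23C_0$ and $\Gamma=2C_1^2\nu\delta^2$. By (\ref{c1}), every $z\in Z$ satisfies
\begin{equation}\label{shift}
f^{\bar\lambda}(z)-\vP\ge\|u\|_D^2+\sum_i(|r_i|/2-C_1\delta)\chi_i,
\end{equation}
and the last sum is at least $-\Gamma$ by (S1). Also $v_\rho\le f^{\bar\lambda}(z^*)=\vP\le v_\rho+\Gamma$. So Theorem \ref{local} applies to every internal node. By (\ref{shift}), the set $J$ of flipped indices of the point $z'$ that it provides satisfies $\sum_{i\in J}(|r_i|/2-C_1\delta)\le6\Gamma$. The number of such sets is at most
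\[
\exp(6\Gamma/\delta)\prod_i\big(1+\exp(C_1-|r_i|/(2\delta))\big)\le\exp(C\nu\delta),
\]
because (S1) gives $\sum_i\exp(-|r_i|/(2\delta))\le\nu\delta\int_0^\infty(2s+1)\exp(-s)\,ds=3\nu\delta$. The internal nodes whose fixings are satisfied by a given $y'$ lie on one path, so there are at most $n$ of them. A tree with $k$ internal nodes has $2k+1$ nodes.
\endproof

\section{Randomly perturbed fixed costs}

In this section $Q$ and $c$ are deterministic. The assumption on $h$ holds, for example, for an arbitrary cost vector plus independent Laplace noise of scale $\sigma$.

\begin{thm}\label{smooth}
Let $K>n$, $[a_i,b_i]\subseteq[-1,1]$, $Q_{ii}=1$, $\|Q-I\|\le\epsilon<1$ and $|Q_{ij}|\le\mu$ for $i\ne j$. Let $h_1,\ldots,h_n$ be independent, with positive densities whose logarithms are $(1/\sigma)$-Lipschitz, where $0<\sigma\le1$. With probability $1-O(1/n)$, every best-bound tree for ${\rm LCR}(\rho^*)$ has at most
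\[
\exp\Big(C\Big[\frac{\epsilon^2n\log^2n}{\sigma^2}+\frac{\mu n\log n}{\sigma}+\log n\Big]\Big)
\]
nodes, where $C$ is an absolute constant.
\end{thm}
\proof
Put $\delta=C_2(\epsilon^2\sigma^{-1}\log^2n+\mu\log n+\sigma n^{-1}\log n)$ with $C_2$ large. We may assume that $\delta\le\sigma$ and that $n$ is large, since no tree has more than $2^{n+1}$ nodes. By Theorem \ref{det}, it suffices to verify (S1) and (S2) with $\lambda=0$ and $\nu=4n/\sigma$.

The optimal $y^*$ is almost surely unique. Condition on its value. Then $x^*$, $g$ and $\pi$ are fixed, and $r_i$ is $(1-2y_i^*)h_i$ plus a constant. We have $r_i\ge0$ by (\ref{slice}), because $E_{ii}=0$. Increasing $r_i$ keeps $y^*$ optimal. Hence the conditional density $q$ of $r_i$, given the other margins, satisfies $q(s'+s)\ge\exp(-s/\sigma)q(s')$ for $s\ge0$. Integrating over $s'\ge0$ shows that $r_i\ge s$ has conditional probability at least $\exp(-s/\sigma)$. Exposing the margins one at a time, we can couple them with independent exponential variables $\eta_i\le r_i$ of mean $\sigma$. Chernoff's bound at the points $s=2^j\delta$ now gives (S1).

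Let $\omega_i=\max\{4,8/(\eta_i+\delta)\}$, $D_i=1/\omega_i$ and $\Omega=\dg(\omega)$. Then $8D_i\pi_i^2\le r_i+\delta$. The $\omega_i$ are independent, at most $8/\delta$, and have mean at most $\bar\omega=C\sigma^{-1}\log n$. It remains to show that $G=\Omega^{1/2}E\Omega^{1/2}$ has norm at most $\theta$.

We use the matrix Chernoff inequality \cite{tropp}. If $X_j\succeq0$ are independent matrices of order at most $n$ and $\|X_j\|\le B$, then $\|\sum_jX_j\|\le C(\|\sum_j\Ex X_j\|+B\log n)$ with probability at least $1-n^{-6}$. Fix $V\subseteq[n]$, and let $w_j=(\sqrt{\omega_i}E_{ij})_{i\in V}$ for $j\notin V$. The scalar case gives
\[
\|w_j\|^2\le C(\bar\omega\epsilon^2+\mu^2\delta^{-1}\log n)\quad\mbox{for all }j\notin V.
\]
Condition on $(\omega_i)_{i\in V}$ and apply the inequality to $X_j=\omega_jw_jw_j^T$. Here $\|\sum_j\Ex X_j\|\le8\bar\omega\epsilon^2/\delta$. With total probability at least $1-2n^{-5}$,
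\[
\|G_{V,[n]\setminus V}\|^2\le C\big(\bar\omega\epsilon^2\delta^{-1}\log n+\mu^2\delta^{-2}\log^2n\big)\le\theta^2/16.
\]
By Markov's inequality, with probability at least $1-2n^{-3}$ this fails for at most a fraction $n^{-2}$ of the sets $V$. The norm of the block is always at most $8n\mu/\delta\le n$. Since $G$ has zero diagonal, $\|G\|$ is at most twice the average of these norms over $V$. So $\|G\|\le\theta/2+2/n\le\theta$.
\endproof

For fixed $\sigma$, the bound is subexponential as soon as $\epsilon=o(1/\log n)$. The absolute off-diagonal row sums may then be almost $\sqrt n/\log n$, far beyond diagonal dominance. The next section shows that the quadratic dependence on the coupling is the true one for Gaussian data, and that it is lost when $\rho$ ignores the costs.

\section{Subset selection problem}

Fix $\kappa\in(0,1)$ and let $K=\lfloor\kappa n\rfloor$. Let $A\in\Re^{m\times n}$, $\beta\in\Re^n$ and $\zeta\in\Re^m$ have independent standard normal entries, and put $d=A\beta+\zeta$. We consider
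\[
({\rm SSP})~~\min\big\{\|Ax-d\|^2/m\ \big|\ |{\rm supp}(x)|\le K\big\}.
\]
Let $x^*$ be optimal, and let $y^*$ be the indicator of a $K$-element set containing its support. We write (SSP) as (P) with $Q=A^TA/m$, $c=-2A^Td/m$, $h=0$ and $[a_i,b_i]=[-M,M]$, for any $M\ge2\|x^*\|_\infty$. Constants in this section depend only on $\kappa$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\begin{thm}\label{main}
There is a constant $C$ such that the following hold with high probability whenever $Cn\le m\le n^2$.
\begin{description}
\item[(a)] Every best-bound tree for ${\rm LCR}(\rho^*)$ has at most $(m/n)^{Cn^2/m}$ nodes.
\item[(b)] For all $\rho\in{\cal R}$, every complete tree for ${\rm PR}(\rho)$ has at least $(m/n)^{n^2/(Cm)}$ nodes.
\item[(c)] If $\rho\in{\cal R}$ is a prescribed measurable function of $Q$, every complete tree for ${\rm PR}(\rho)$ has at least $\exp(C^{-1}n\sqrt{n/m})$ nodes. For $\rho=\lambda_{\min}(Q)e$, every best-bound tree for ${\rm LCR}(\rho)$ has at most $\exp(Cn\sqrt{n/m})$ nodes. For $\rho=0$, every complete tree has at least $\exp(n/C)$ nodes.
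\item[(d)] If $m\le n^2/\log n$, the smallest complete tree for the re-optimized bound has between $\exp(n^2/(Cm))$ and $\exp(Cn^2/m)$ nodes.
\end{description}
\end{thm}

In the proof we put
\[
\epsilon=\sqrt{n/m},\qquad L=\log(m/n),\qquad\mu=C_3\sqrt{(\log n)/m}.
\]
The lower bound on $m/n$ is chosen after all other constants, and $n$ is large. Note that $n\epsilon^2L\ge\log n$ and $n\mu\to\infty$. Also $\mu=o(\epsilon^2L)$ uniformly in $m$, as one sees by treating $m\le n^{3/2}$ and $m\ge n^{3/2}$ separately. In the range of (d) we have $\mu\le C_3\epsilon^2$ and $n\epsilon^2\ge\log n$.

\subsection{Margins of the optimal solution}

The vector $g$ depends on $A$ through the optimal solution. We show that it may nevertheless be treated as independent of $A$. Let $\Pb_0$, with expectation $\Ex_0$, be the law under which $g$ is standard normal and independent of $A$.

For any $g\in\Re^n$, let $\tau$ be the $K$th largest of the numbers $|g_i|$, and define
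\[
\hat r_i=|g_i^2-\tau^2|,\quad R(s)=\{i:\hat r_i\le s\},\quad B^\pm(s)=\{i:s/2<\pm(g_i^2-\tau^2)\le s\}.
\]
Let $\tau_0$ satisfy $\Pb(|\beta_1|\ge\tau_0)=\kappa$, and put $s_0=\min\{1/2,\tau_0^2/8\}$. Call an entry $E_{ij}$ {\em large} if $E_{ij}^2\ge1/(100m)$. Let ${\cal E}$ be the set of pairs $(A,g)$ such that
\begin{itemize}
\item $\|E\|\le3\epsilon$, all $|E_{ij}|\le\mu$, and every row of $E$ has at least $3n/4$ large entries;
\item $\|g\|^2\le2n$ and $\tau_0/2\le\tau\le2\tau_0$.
\end{itemize}
We use two elementary facts.
\begin{description}
\item[(F1)] Given column $i$ of $A$, the entries $E_{ij}$, $j\ne i$, are independent centered normal variables of variance $Q_{ii}/m$. If $Q_{ii}\ge1/2$, each is large with probability at least $0.88$.
\item[(F2)] Under $\Pb_0$, condition on $\tau\in[\tau_0/2,2\tau_0]$ and on which $|g_i|$ lie above and below $\tau$. These $n-1$ variables are then independent truncated half-normal variables. Each index lies in $R(s)$ with probability at most $Cs$. For $s\le s_0$, it lies in $B^+(s)$ or $B^-(s)$, according to its side, with probability at least $s/C$.
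\end{description}

\begin{lem}\label{transfer}
Let $g=-c/2-Ex^*$ and $\lambda=\tau^2$.
\begin{description}
\item[(a)] With high probability $(A,g)\in{\cal E}$. On this event $\pi=g$, $|r_i|=\hat r_i$ and $r_i\ge-C\mu$.
\item[(b)] Every measurable ${\cal B}\subseteq{\cal E}$ satisfies
\[
\Pb\big((A,g)\in{\cal B}\big)\le\exp\big(Cn(\epsilon^2+\mu)\big)\,\Pb_0({\cal B})^{1/2}.
\]
\end{description}
\end{lem}
\proof
(a) With high probability the singular values of $A/\sqrt m$ lie within $1.1\epsilon$ of $1$. This, Bernstein's inequality with $C_3$ large, and (F1) give the conditions on $E$. Let $q=-c/2=Q\beta+A^T\zeta/m$. With high probability $\|q-\beta\|\le C\epsilon\sqrt n$ and $\|x^*\|\le2\|q\|$, so $\|g-\beta\|\le C\epsilon\sqrt n$. In particular $|g_i-\beta_i|\le\tau_0/4$ for all but $C\epsilon^2n$ indices. The law of large numbers for $\beta$ gives the conditions on $g$.

Let $S$ be the support of $y^*$. The normal equations give $g_i=x_i^*$ for $i\in S$. For $i\in S$ and $j\notin S$, setting $x_i=0$ and $x_j=g_j$ cannot improve $x^*$. By (\ref{expand}), $0\le g_i^2-g_j^2+\mu(|g_i|+|g_j|)^2$. Hence
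\begin{equation}\label{adm}
|g_j|\le(1+3\mu)|g_i|\qquad(i\in S,\ j\notin S).
\end{equation}
Thus $\pi=g$ and $r_i=(1-2y_i^*)(\tau^2-g_i^2)$. Call a $K$-element set {\em admissible} for $g$ if it satisfies (\ref{adm}). Such a set has $|g_i|\ge\tau/(1+3\mu)$ inside and $|g_j|\le(1+3\mu)\tau$ outside. Hence $r_i\ge-C\mu$, and there are at most $2^{|R(C\mu)|}$ admissible sets.

(b) For a fixed $K$-element set $S$, let $x^S$ be the least squares solution on $S$ and put $g^S=q-Ex^S$. Then $x^S=P_Sg^S$, where $P_S$ is the coordinate projection. So $q=(I+EP_S)g^S$, and $\det(I+EP_S)=\det Q_{SS}$. Given $A$, the vector $q$ is centered normal with covariance $\Sigma=Q^2+Q/m$. The density of $(A,g^S)$ with respect to $\Pb_0$ is therefore
\[
W_S=\frac{\det Q_{SS}}{\sqrt{\det\Sigma}}\exp\Big(\tfrac12\|g\|^2-\tfrac12\|\Sigma^{-1/2}(I+EP_S)g\|^2\Big).
\]
On ${\cal E}$ we have $\log\det Q_{SS}\le n\mu$ and $\frac12\log\det\Sigma\ge\log\det Q\ge-n\mu-9n\epsilon^2$. Also $\|\Sigma^{-1}-I+2E\|\le C\epsilon^2$. Consequently, on ${\cal E}$,
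\[
W_S\le\exp\big(g^TE(I-P_S)g+Cn(\epsilon^2+\mu)\big).
\]
Fix $g$ with $\|g\|^2\le2n$. Then $g^TE(I-P_S)g$ is the centered average of $m$ independent products of two normal variables of variance at most $2n$. As $m\ge Cn$, the expectation of $\exp(2g^TE(I-P_S)g)$ over $A$ is at most $\exp(Cn^2/m)$. By (F2), the conditional expectation of $4^{|R(C\mu)|}$ is at most $4\exp(Cn\mu)$.

Let $W$ be the sum of $W_S$ over the sets admissible for $g$. The last two estimates and the Cauchy--Schwarz inequality give $\Ex_0[1_{\cal E}W^2]\le\exp(Cn(\epsilon^2+\mu))$. Since the optimal set is admissible, $\Pb((A,g)\in{\cal B})\le\Ex_0[1_{\cal B}W]$. A second use of the Cauchy--Schwarz inequality proves (b).
\endproof

We need the following inequality of Koltchinskii and Lounici \cite{kl} for Gaussian sample covariances. For a fixed matrix $\Omega\succeq0$ and $\gamma\ge1$, with probability at least $1-\exp(-\gamma)$,
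\begin{equation}\label{KL}
\|\Omega^{1/2}E\Omega^{1/2}\|\le C\big(\sqrt{\|\Omega\|\Delta}+\Delta\big),\qquad\Delta=(\tr\Omega+\gamma\|\Omega\|)/m.
\end{equation}
A {\em scale} is an integer power of two. Put $s_*=C_4(\epsilon^2+\mu)$ with $C_4$ large.

\begin{lem}\label{typ}
With high probability, every scale $s\in[s_*,s_0]$ satisfies:
\begin{description}
\item[(G1)] $|R(s)|\le Cns$ and $|B^\pm(s)|\ge ns/C$;
\item[(G2)] $\|E_{R(s)R(s)}\|\le C\epsilon\sqrt s$;
\item[(G3)] for each $i\in R(s)$, the entry $E_{ij}$ is large for at least three quarters of the $j\in B^+(s)$.
\end{description}
The constants do not depend on $C_4$.
\end{lem}
\proof
Under $\Pb_0$, each property fails within ${\cal E}$ with probability at most $C\exp(-ns/C)$. For (G1), use (F2) and Chernoff's bound. For (G2), condition on $g$ and use (\ref{KL}) with $\Omega=P_{R(s)}$ and $\gamma=ns$. For (G3), use (F1), Chernoff's bound and a union bound over $R(s)$. The sum over the scales is at most $C\exp(-ns_*/C)$. Lemma \ref{transfer} completes the proof if $C_4$ is large.
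\endproof

We work on these events from now on. By taking $C_4$ large, we also have the following for all scales $s\in[s_*,s_0]$: $y_i^*=1$ on $B^+(s)$, $y_i^*=0$ on $B^-(s)$, and
\begin{equation}\label{small}
g_i^2\,\|E_{R(s)R(s)}\|\le s\qquad(i\in R(s)).
\end{equation}
Moreover, by Lemma \ref{transfer}, any further event in ${\cal E}$ of $\Pb_0$-probability at most $\exp(-ns_*)$ may be neglected.

\subsection{Upper bounds}

For $V\subseteq[n]$, define $D(\delta,V)$ by $D_i=\min\{1/4,(\hat r_i+\delta)/(8g_i^2)\}$ for $i\in V$, and $D_i=1/4$ otherwise.

\begin{lem}\label{dom}
Fix $g$ with $\tau\le2\tau_0$. Suppose that $s_*\le\delta\le1$, $l\ge1$, $\sum_{i\in V}(\hat r_i+\delta)^{-1}\le nl$ and $\delta\ge C_5\epsilon^2l$, where $C_5$ is large. Then $D(\delta,V)$ dominates $E$ with probability at least $1-\exp(-n\delta)$ over $A$.
\end{lem}
\proof
Let $\Omega=\dg(D)^{-1}$. Since $g_i^2\le\tau^2+\hat r_i$, we have $\Omega_{ii}\le12+8\tau^2/(\hat r_i+\delta)$ on $V$. So $\|\Omega\|\le C/\delta$ and $\tr\Omega\le Cnl$. Taking $\gamma=n\delta$ in (\ref{KL}) gives $\Delta\le C\delta/C_5$, and the norm is at most $C/\sqrt{C_5}\le\theta$.
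\endproof

Let $V_p=R(p)$ for scales $p<1$, and $V_1=[n]$. By (G1), $|R(s)|\le Cns$ for all real $s\ge s_*$. Summing over scales gives
\begin{equation}\label{harm}
\sum_{i\in V_p}(\hat r_i+s_*)^{-1}\le Cn\log(p/\epsilon^2)\qquad(s_*\le p\le1).
\end{equation}

\noindent Proof of Theorem \ref{main}(a).
Let $\delta$ be the smallest scale above a large constant multiple of $\epsilon^2L$. Then $\delta\in[s_*,s_0]$. By (\ref{harm}) and Lemmas \ref{dom} and \ref{transfer}, $D(\delta,[n])$ dominates $E$ with high probability. This is (S2). Conditions (S1) and (S3) follow from Lemma \ref{transfer}(a) and (G1), with $\nu=Cn$. Theorem \ref{det} gives at most $3n\exp(Cn\epsilon^2L)$ nodes, and $n\epsilon^2L\ge\log n$.
\endproof

\noindent Proof of the upper bound in (c).
The constant vector $D=(3\epsilon/\theta)e$ dominates $E$. Since $g_i^2\le\tau^2+\hat r_i$, it satisfies (S2) for a scale $\delta$ of order $\epsilon$. Conditions (S1) and (S3) hold as before. We have $\tilde\rho=(1-3\epsilon)e\le\lambda_{\min}(Q)e$, and $f_\rho$ is nondecreasing in $\rho$. So Theorem \ref{det}(b) applies to $\rho=\lambda_{\min}(Q)e$.
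\endproof

\noindent Proof of the upper bound in (d).
Here $s_*\le C\epsilon^2$. Let $p_0$ be the smallest scale above $C_8\epsilon^2$. For scales $p\in(p_0,1]$, put
\[
H_p=V_p\setminus V_{p/2},\qquad\delta_p=C_6\epsilon^2\log(p/\epsilon^2),\qquad j_p=C_7n\delta_p^2/p.
\]
The constants $C_6,C_7,C_8$ are chosen large, in this order. Then $s_*\le\delta_p\le p/24$. Let ${\cal J}$ be the family of sets $J\subseteq[n]\setminus V_{p_0}$ with $|J\cap H_p|\le j_p$ for all $p$. Since $|H_p|\le Cnp$, both $\log|{\cal J}|$ and the size of each member of ${\cal J}$ are at most
\[
\sum_pj_p\log(Cnp/j_p)\le Cn\epsilon^2\sum_{p>p_0}\frac{\log^3(p/\epsilon^2)}{p/\epsilon^2}\le n\epsilon^2.
\]
By (\ref{harm}) and $|J|/\delta_p\le n$, Lemma \ref{dom} applies to $D(\delta_p,V_p\cup J)$ for every $p$ and every $J\in{\cal J}$. The total failure probability under $\Pb_0$ is at most $|{\cal J}|\sum_p\exp(-n\delta_p)\le\exp(-ns_*)$. So all these vectors dominate $E$ with high probability.

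Branch on the indices of $H_1,H_{1/2},\ldots$, and finally on those of $V_{p_0}$. Stop when some $H_p$ contains more than $j_p$ flipped indices, or when all variables are fixed. This tree has at most $3n|{\cal J}|2^{|V_{p_0}|}\le\exp(Cn\epsilon^2)$ nodes.

A leaf with all variables fixed has bound at least $\vP$. Consider a leaf at which we stopped in $H_p$. The flips made before $H_p$ form a set $J\in{\cal J}$. Apply (\ref{c2}) with $V=V_p\cup J$ and $\delta=\delta_p$. The re-optimized bound is at least
\[
\vP+j_p(p/4-3\delta_p)-Cn\delta_p^2\ge\vP+(C_7/8-C)n\delta_p^2\ge\vP.
\]
Hence the tree is complete.
\endproof

\subsection{Lower bounds}

Given $\rho$, call an index $i\in B^+(s)$ {\em loose} if $(1-\rho_i)\tau^2\ge20s$.

\begin{lem}\label{half}
Let $s\le p$ be scales in $[s_*,s_0]$.
\begin{description}
\item[(a)] Let $\chi_i=1$ on a set $J\subseteq R(p)$ with equally many indices inside and outside the support of $y^*$. Let $\chi_i=1/2$ on $k$ further indices of $B^+(s)$ that are loose, and on $k$ further indices of $B^-(s)$ that satisfy $\rho_i\le Q_{ii}$. Let $\chi_i=0$ elsewhere, and $x_i=g_iy_i$. Then $e^Ty=K$ and
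\[
f_\rho(z)-\vP\le3p^2|J|/s-ks.
\]
\item[(b)] If $\rho\in{\cal R}$ and at least a tenth of $B^+(s)$ is loose, every complete tree for ${\rm PR}(\rho)$ has at least $\exp(ns/C)$ leaves.
\end{description}
\end{lem}
\proof
(a) We bound the terms of (\ref{slice}). The margins contribute at most $p|J|+ks$. The terms containing $1-\rho_i$ contribute at most $-5ks$ on $B^+(s)$, and at most $ks$ on $B^-(s)$ by (\ref{small}). Split $u$ into its part on $J$ and the rest. Then (\ref{small}) gives
\[
u^TEu\le p|J|+ks+2p\sqrt{|J|k}\le p|J|+p^2|J|/s+2ks.
\]
Adding these estimates proves (a).

(b) Pair $N\ge ns/C$ loose indices with distinct indices of $B^-(s)$. Flipping any set of pairs gives $2^N$ feasible vectors $y$. Suppose a leaf contains one of them and leaves both variables free in $k$ of the pairs. Set $\chi_i=1/2$ on those pairs. By (a) with $p=s$, the bound of the leaf is at most $\vP+6(N-k)s-ks$. Hence $k\le6N/7$, and the leaf contains at most $2^{6N/7}$ of the vectors. So there are at least $2^{N/7}$ leaves.
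\endproof

Positive semidefiniteness forces looseness at some scale. Every scale contributes equally in the next proof, which is the source of the logarithm.

\begin{lem}\label{loose}
Let $s_1\le p$ be scales in $[s_*,s_0]$ with $s_1\le\epsilon^2\log(p/s_*)/C_9$, where $C_9$ is large. Let $U\subseteq[n]$ contain at least nine tenths of $B^+(s)$ for every scale $s\in[s_1,p]$. If $(Q_\rho)_{UU}\succeq0$, then for one of these scales at least a tenth of $B^+(s)$ consists of loose indices in $U$.
\end{lem}
\proof
Suppose not. Then the set $T_s$ of indices in $U\cap B^+(s)$ that are not loose contains at least four fifths of $B^+(s)$. Let $T$ be the union of the $T_s$ over the scales $s\in[\sqrt{ps_*},p]$, and write $s(j)=s$ for $j\in T_s$. There are at least $\frac12\log(p/s_*)$ such scales, and all exceed $s_1$. Fix $i\in T_{s_1}$. By (G1) and (G3),
\[
X:=\sum_{j\in T}E_{ij}^2/s(j)\ge\epsilon^2\log(p/s_*)/C.
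\]
We have $(Q_\rho)_{ii}\le Cs_1$. For $j\in T$ we have $1-\rho_j\le Cs(j)$, and (G2) gives $\|E_{TT}\|\le C\sqrt{ps_*}\le Cs(j)$. Let $u_i=1$, $u_j=-\alpha E_{ij}/s(j)$ for $j\in T$, and $u_j=0$ otherwise. Then
\[
0\le u^TQ_\rho u\le Cs_1-2\alpha X+C\alpha^2X.
\]
Taking $\alpha=1/C$ gives $X\le C^2s_1$. This is a contradiction if $C_9$ is large.
\endproof

\noindent Proof of Theorem \ref{main}(b).
Let $p$ be the largest scale not exceeding $s_0$. Then $\log(p/s_*)\ge L/2$. Let $s_1$ be the largest scale not exceeding $\epsilon^2L/(2C_9)$. We have $s_1\ge s_*$, because $L$ is large and $\mu=o(\epsilon^2L)$. Lemma \ref{loose} with $U=[n]$ and Lemma \ref{half}(b) give at least $\exp(ns_1/C)$ leaves.
\endproof

\noindent Proof of the lower bounds in (c).
For $\rho\in{\cal R}$, the set $T=\{j:1-\rho_j\le\epsilon/4000\}$ has fewer than $n/2$ elements. Otherwise take $i\in T$. On ${\cal E}$ we have $X:=\sum_{j\in T\setminus\{i\}}E_{ij}^2\ge\epsilon^2/500$. Let $u_i=1$, $u_j=-E_{ij}/(4\epsilon)$ on $T\setminus\{i\}$, and $u_j=0$ elsewhere. Then
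\[
u^TQ_\rho u\le\mu+\epsilon/4000-X/(4\epsilon)<0,
\]
which is impossible.

Let $s$ be the largest scale with $20s\le\epsilon\tau_0^2/16000$. Then $s\in[s_*,s_0]$, and every index of $B^+(s)\setminus T$ is loose. If $\rho$ is a function of $Q$, so is $T$. Under $\Pb_0$, the set $B^+(s)$ is uniformly distributed given $A$ and its size. By Hoeffding's inequality, the probability that (G1) holds but less than a quarter of $B^+(s)$ lies outside $T$ is at most $\exp(-n\epsilon/C)\le\exp(-ns_*)$. Now apply Lemma \ref{half}(b).

For $\rho=0$, all of $B^+(s)$ is loose for a constant scale $s\le\min\{s_0,\tau_0^2/80\}$, and the same lemma applies.
\endproof

\noindent Proof of the lower bound in (d).
Let $s_1$ be the smallest scale above $s_*$, so $s_1\le C\epsilon^2$. Put $p=C_{10}s_1$, where $C_{10}$ is a power of two so large that Lemma \ref{loose} applies. Let $V^\pm$ be the union of the sets $B^\pm(s)$ over the scales $s\in[s_1,p]$. By (G1), there is an integer $k\ge ns_1/C$ with $10k\le|B^\pm(s)|$ for all these scales. Put $j=\lfloor k/(8C_{10}^2)\rfloor$. Flip a uniformly random $j$-element subset of $V^+$ and one of $V^-$, and consider the leaf of a complete tree that contains the resulting $y$.

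Suppose this leaf fixes at most $k/2$ indices of $V^+\cup V^-$. The set $U$ of indices that are neither fixed nor flipped then misses at most $k$ elements of each $B^\pm(s)$. Let $\rho$ attain the re-optimized bound of the leaf. By Lemma \ref{loose}, for some scale $s\in[s_1,p]$ the set $U$ contains $k$ loose indices of $B^+(s)$. It also contains $k$ indices of $B^-(s)$. By Lemma \ref{half}(a), the bound of the leaf is at most
\[
\vP+(6C_{10}^2j-k)s_1<\vP,
\]
a contradiction.

So the leaf fixes more than $k/2$ of these indices, and at most $2j\le k/4$ of them are flipped. It therefore fixes at least $k/8$ indices of $V^+$, or of $V^-$, to their values in $y^*$. Since $|V^\pm|\le Cnp$, a given leaf of this kind is reached with probability at most $(1-k/(Cnp))^j\le\exp(-n\epsilon^2/C)$. The tree thus has at least $\exp(n\epsilon^2/C)$ leaves.
\endproof

Parts (a) and (b) together bound what LCR can lose below the root.

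\begin{cor}
Let $Cn\le m\le n^2$, and let $T_{\rm PR}$ be the smallest size of a complete tree for ${\rm PR}(\rho)$ over all $\rho\in{\cal R}$. With high probability, every best-bound tree for ${\rm LCR}(\rho^*)$ has at most $T_{\rm PR}^{\,C}$ nodes.
\end{cor}

\section{Concluding remarks}

For weakly coupled problems, maximizing the root bound reduces the exponent of the tree size from linear to nearly quadratic in the coupling. Lift-and-convexification keeps this gain under every branching rule, although it solves only quadratic programs below the root. In Gaussian subset selection, no fixed diagonal improves the order of its exponent. Solving an SDP at every node improves it by a factor of order $\log(m/n)$.

The results have definite limits. Theorem \ref{main} requires $m/n$ to exceed a large constant and uses normal coefficients, whereas the tests in \cite{wslz} have $m=2n$ and uniform coefficients. The exponents are determined only up to constant factors. The small tree in part (d) uses a branching order defined from the optimal solution. Our trees prove exact optimality and use neither cutting planes nor presolving. Finally, we have not treated general linear side constraints, such as the budget and return constraints of portfolio selection.

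\end{document}
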